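# WHEN CAN A FEATURE INTERFACE STEER A CONTEXTUAL BANDIT FOREVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upstream leader can influence a softmax LinUCB follower by rescaling its feature coordinates. The rescaling changes only a bounded ridge matrix, so one expects the data to overwhelm it. We ask whether it can instead change the leader's long-run average utility on one fixed instance with i.i.d. contexts. The answer depends on the temperature schedule, and not monotonically. With noiseless rewards and temperature $\tau_0t^{-\nu}$, permanent steering is possible exactly when $\nu=1/2$ or $\nu\ge1$. With noisy rewards and temperature $\tau_0t^{-1/2}\log^\chi(et)$, $\chi\ge0$, it is possible exactly when $\chi=1/2$. At both isolated points the temperature is asymptotic to $\kappa\beta_t/\sqrt t$, where $\beta_t$ is the confidence width. There, the largest permanent advantage is $\Theta(\min\{1,\sqrt d/\kappa\})$, however small the permitted rescaling. At this temperature the effect needs many actions: with at most 1000, the follower always forgets its interface.

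## 1 INTRODUCTION

A platform that supplies features to a bandit learner can affect that learner without touching its rewards or its code. *Learning Feature Interfaces to Steer Prescribed Contextual Bandits* (Anonymous, 2027) formalizes this. A leader multiplies the feature coordinates by $v\in[\alpha,1]^d$, and a follower runs LinUCB with softmax action selection on the result. That paper shows that $v$ acts as a diagonal ridge, proves a regret bound uniform in $v$, and optimizes a discounted utility by gradient ascent.

It describes the interface as changing finite-sample behavior. This is plausible, because the ridge stays fixed while the Gram matrix grows. Sublinear regret does not settle the matter, however. It forces the follower onto reward-optimal actions but does not say which ones, and the leader may care a great deal about the difference. This leads to our question: *does the follower ever forget its interface?*

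The answer is governed mainly by the ratio $\kappa_t=\tau_t\sqrt t/\beta_t$ of the temperature to a typical exploration bonus. When $\kappa_t\to\infty$, ties are split uniformly. When $\kappa_t\to0$ slowly enough, they are split by a concave program that does not involve $v$. Between these regimes the Gram matrix can have several stable growth directions. The interface selects one, and the follower's own exploration then maintains it.

**Contributions.**

- We determine which temperatures allow permanent steering, among all power laws without noise and all schedules $\tau_0t^{-1/2}\log^\chi(et)$, $\chi\ge0$, with noise.
- At the critical temperature we determine the largest permanent advantage up to absolute constants. These bounds do not depend on $\alpha<1$.
- We prove that critical lock-in is impossible with at most 1000 actions, in every dimension.

## 2 RELATED WORK

**Long-run allocation of optimistic algorithms.** Kalvit & Zeevi (2021) show that UCB splits its pulls evenly among tied arms, and Khamaru & Zhang (2024) prove stability of its pull counts. Fan et al. (2025) prove stability of LinUCB on the unit ball. Closest to our analysis, Liu et al. (2026) obtain D-optimal limits for LinUCB on a fixed action set with small gaps. The D-optimal step in Appendix C is a contextual version of this phenomenon, which goes back to Wynn (1970), and we do not claim it as a contribution. A limiting Gram matrix does not determine the leader's utility. Moreover, we show that with softmax selection the limit need not be unique.

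**Softmax exploration.** Cesa-Bianchi et al. (2017) study how temperature schedules affect regret. Guo & Xu (2025) prove convergence of ridge-based Boltzmann policies at sufficiently high fixed temperature. Halder et al. (2026) use regularization to select among tied arms. In our setting the temperature vanishes, and raising it can destroy uniqueness.

**Manipulation and lock-in.** Garcelon et al. (2020) attack linear bandits by altering contexts online. Our leader acts once and preserves the reward model. Lock-in through reinforcement is classical (Arthur, 1989). We use the ODE method (Benaïm, 1999), planar competitive dynamics (Hirsch, 1982), and contraction in a Riemannian metric (Lohmiller & Slotine, 1998).

## 3 PROBLEM FORMULATION

Fix $\lambda,S>0$, $\sigma_Y\ge0$ and $\alpha,\delta_0\in(0,1)$.

**Assumption 1 (Stationary instance).** *Contexts are i.i.d. from a distribution $\mathcal D$ with full support on a finite set. There are $K$ actions, with features $\phi(x,a)\in\mathbb R^d$ of norm at most one. Rewards are $Y_t=\theta^\top\phi(x_t,a_t)+\varepsilon_t$ with $\|\theta\|<S$. The noise is i.i.d., independent of all other randomness, centered and $\sigma_Y$-sub-Gaussian, with variance $\sigma^2$. The leader receives $U_t=u(x_t,a_t,Y_t)\in[0,1]$.*

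**The follower.** We use the raw-coordinate form and the calibration of Anonymous (2027, Proposition 1 and Theorem 2). With $\phi_s=\phi(x_s,a_s)$ and $\Lambda=\lambda\operatorname{Diag}(v)^{-2}$, put

$$A_t=\Lambda+\sum_{s<t}\phi_s\phi_s^\top,\qquad \widehat\theta_t=A_t^{-1}\sum_{s<t}\phi_sY_s,\qquad r_t(x,a)=\|\phi(x,a)\|_{A_t^{-1}}.$$

The follower samples from $\pi_t(a\mid x)\propto\exp(q_t(x,a)/\tau_t)$, where $q_t=\widehat\theta_t^\top\phi+\beta_tr_t$ and

$$\beta_t=\frac{\sqrt\lambda S}{\alpha}+\sigma_Y\sqrt{2\log\frac{t(t+1)}{\delta_0}+d\log\Big(1+\frac{t-1}{d\lambda}\Big)}.$$

Thus $\beta_t$ is constant if $\sigma_Y=0$, and of order $\sqrt{\log t}$ otherwise. Recall that $\kappa_t=\tau_t\sqrt t/\beta_t$.

**Permanent steering.** Let $J_H(v)=H^{-1}\sum_{t\le H}\mathbb E_vU_t$, the undiscounted version of the source objective. The follower *forgets* on an instance if $\lim_HJ_H(v)$ exists and is the same for all $v\in[\alpha,1]^d$. The *permanent advantage* of an instance is

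$$\sup_{v,v'\in[\alpha,1]^d}\ \liminf_{H\to\infty}\big(J_H(v)-J_H(v')\big).$$

Let $\mathsf G$ be its supremum over instances in dimension $d$. The instance and both interfaces are fixed before $H\to\infty$.

## 4 THE LOCK-IN MECHANISM

### 4.1 The Follower on Tied Actions

Call $a$ *optimal* in $x$ if it maximizes $\theta^\top\phi(x,a)$. Let $W$ be the span of the optimal features and $P:\mathbb R^d\to W$ the orthogonal projection. Let $\Pi$ be the set of policies supported on optimal actions. For $\pi\in\Pi$, write $\mathcal U(\pi)$ for its expected utility and $\mathcal M(\pi)=\mathbb E_x\mathbb E_{a\sim\pi}\phi\phi^\top$, a matrix on $W$. Define

$$M_t=(tPA_t^{-1}P^\top)^{-1},\qquad \zeta_t=P(\widehat\theta_t-\theta)/\tau_t.$$

Conditioned on choosing an optimal action, the follower plays

$$\bar\pi_t(a\mid x)\propto\exp\Big(\zeta_t^\top\phi(x,a)+\|\phi(x,a)\|_{M_t^{-1}}/\kappa_t\Big).\tag{1}$$

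Let $Z_t$ be the sum of $\phi_s\varepsilon_s$ over the optimal pulls before round $t$. Below, $\widetilde O$ hides powers of $\log t$ and path-dependent constants.

**Lemma 1 (Reduction to ties).** *If $\tau_t=O(t^{-c})$ for some $c>0$, the following hold almost surely.*

*(i) $M_t$ stays in a compact set of positive definite matrices.*

*(ii) $tM_t=\sum_{s<t}\mathcal M(\bar\pi_s)+\widetilde O(\sqrt t)$ and $\sum_{s<t}U_s=\sum_{s<t}\mathcal U(\bar\pi_s)+\widetilde O(\sqrt t)$.*

*(iii) $\zeta_t=(M_t^{-1}Z_t+\widetilde O(1))/(t\tau_t)$, and $\kappa_t\zeta_t\to0$.*

Suppose $\kappa_t\to\kappa\in(0,\infty)$. Let $\pi^M\in\Pi$ be the softmax policy with logits $\|\phi\|_{M^{-1}}/\kappa$. In logarithmic time, $M_t$ then tracks

$$\dot M=\Phi(M)-M,\qquad \Phi(M)=\mathcal M(\pi^M).\tag{2}$$

If the bonus were a squared norm, $\Phi$ would be the gradient of a convex function of $M^{-1}$, and (2) would have only one equilibrium. The square root in the bonus removes this structure.

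### 4.2 A Bistable Instance

Consider a *long* feature $(2,\pm\sqrt2)$ and a *short* feature $(1,0)$. At the state $\operatorname{Diag}(y_1,y_2)$, their bonus norms differ by

$$f(y_1,y_2)=\sqrt{4/y_1+2/y_2}-\sqrt{1/y_1}.$$

Call this pair orientation 1. Orientation 2 swaps the coordinates and has difference $f(y_2,y_1)$. The key inequality is

$$f(3,4)=0.7766\ldots<0.78<0.7909\ldots=f(4,3).\tag{3}$$

Duplicating the short action gives it a head start in the softmax, which we tune to $0.78$. At state $(4,3)$, the follower then picks the long action in orientation 1 and the short action in orientation 2. These add $(4,2)+(0,1)=(4,3)$ to the Gram diagonal, so the state reproduces itself. So does $(3,4)$. Appendix D shows that the order of the two ridge entries selects between them.

## 5 THEORETICAL GUARANTEES

**Theorem 1 (Temperatures that allow permanent steering).** *Let $d\ge2$ and $\tau_0>0$.*

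*(a) If $\sigma_Y=0$ and $\tau_t=\tau_0t^{-\nu}$ with $\nu>0$, then $\mathsf G>0$ if and only if $\nu=1/2$ or $\nu\ge1$. For $\nu\ge1$, $\mathsf G=1$.*

*(b) If $\sigma_Y>0$ and $\tau_t=\tau_0t^{-1/2}\log^\chi(et)$ with $\chi\ge0$, then $\mathsf G>0$ if and only if $\chi=1/2$.*

*For all other exponents in (a) and (b), the follower forgets on every instance.*

The schedule $\tau_0/\sqrt t$ singled out in the source paper therefore always forgets under the noisy calibration. Under the noiseless calibration it is an isolated exception, since slightly warmer and slightly colder power laws both forget.

**Theorem 2 (Size of the critical advantage).** *There are absolute constants $c,C>0$ such that, if $d\ge2$ and $\kappa_t\to\kappa\in(0,\infty)$, then*

$$c\min\{1,\sqrt d/\kappa\}\ \le\ \mathsf G\ \le\ \min\{1,6\sqrt d/\kappa\}.$$

*The lower bound holds for every admissible noise law, on instances with $\log K\le C(1+1/\kappa)$. If $\sqrt d/\kappa\ge C$ and $K$ is unrestricted, then also $\mathsf G\ge1-2e^{-c\sqrt d/\kappa}$.*

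For small $\kappa$, an arbitrarily slight rescaling can thus move the long-run utility from nearly zero to nearly one. The number of actions in the construction is enormous. The next theorem shows that it cannot be small.

**Theorem 3 (Few actions force forgetting).** *If $\kappa_t\to\kappa\in(0,\infty)$, the follower forgets on every instance with $K\le1000$, and on every instance with $d=1$.*

## 6 CONCLUSION

A single rescaling can have a permanent effect in a stationary environment, even when it makes a vanishing contribution to the Gram matrix. We identified the temperatures at which this happens in two families of schedules, and the order of the effect at the critical temperature.

Two questions remain open. We do not know the least number of actions that permits critical lock-in. We also do not classify noisy instances at temperatures $o(t^{-1/2})$, where our argument identifies the limiting Gram matrix but not the action frequencies.

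## A STANDARD TOOLS AND PROOF ROADMAP

We use three standard facts. The first two are Theorem 1 and Lemmas 10–11 of Abbasi-Yadkori et al. (2011).

**(T1)** With probability at least $1-\delta$, for all $t$,
$$\|\widehat\theta_t-\theta\|_{A_t}\le\sqrt\lambda\|\theta\|/\alpha+\sigma_Y\sqrt{2\log(1/\delta)+d\log(1+(t-1)/(d\lambda))}.$$

**(T2)** On every path, $\sum_{t\le H}\min\{1,r_t(x_t,a_t)^2\}\le2d\log(1+H/(d\lambda))$.

**(T3)** Suppose a finite-dimensional martingale starts at zero and has conditionally $b$-sub-Gaussian coordinate increments. With probability at least $1-\delta$, its norm is at most $C_\delta b\sqrt{t\log\log(t+16)}$ for all $t$. This follows from the exponential maximal inequality on dyadic blocks.

Appendix B proves Lemma 1, and Appendix C proves the forgetting claims of Theorem 1. Appendices D and E prove Theorems 2 and 3. Appendix F completes Theorem 1. Constants $c,C$ may change between lines.

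## B PROOF OF LEMMA 1

**Step 1: strict optimism.** Let $h_t=q_t-\theta^\top\phi$. If $\sigma_Y>0$, then $\beta_t^2\sim\sigma_Y^2(d+4)\log t$, while the square of the bound in (T1) is asymptotic to $\sigma_Y^2d\log t$. If $\sigma_Y=0$, the inequality $\|\theta\|<S$ gives similar slack. Hence, for some $c_0>0$, almost surely for all large $t$ and all $(x,a)$,

$$c_0\beta_tr_t\le h_t\le2\beta_tr_t.\tag{4}$$

**Step 2: suboptimal pulls.** Let $\Delta$ be the least positive reward gap. By (4), a suboptimal action with $4\beta_tr_t<\Delta$ has probability at most $e^{-\Delta/(2\tau_t)}$. This is summable, so there are finitely many such pulls. By (T2), the pulls with $4\beta_sr_s\ge\Delta$ before round $t$ number $O(\beta_t^2\log t)$. So there are $\widetilde O(1)$ suboptimal pulls before round $t$.

Let $b_s$ be the probability of a suboptimal pull at round $s$ given the earlier rounds. By (T3), $\sum_{s<t}b_s=\widetilde O(\sqrt t)$.

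Let $G_t$ be the Gram matrix on $W$ of the optimal pulls. Then $A_t=P^\top G_tP+B_t$, with $B_t\succeq\lambda I$ and $\|B_t\|=\widetilde O(1)$. Inverting and restricting to $W$ gives

$$N_t:=G_t+\lambda I\ \preceq\ tM_t\ \preceq\ G_t+\|B_t\|I.\tag{5}$$

The conditional means of $G_{s+1}-G_s$ and $U_s$ are within $b_s$ of $\mathcal M(\bar\pi_s)$ and $\mathcal U(\bar\pi_s)$. With (T3), this proves (ii).

**Step 3: linear growth.** Assume $k=\dim W\ge1$, since otherwise (i) and (iii) are vacuous. The optimal features span $W$. So at each round $s$, some context has an optimal action with $r_s^2\ge c/\lambda_{\min}(sM_s)$. By (4), the same holds with a smaller $c$ for the highest-scoring optimal action of that context.

This pair is played with conditional probability at least $(\min_x\mathcal D(x)-b_s)/K$. By (T3), for large $t$ this happens in at least $ct$ rounds $s\in[t,2t)$. By (5), each such round increases $\log\det N_s$ by at least $\log(1+r_s^2)$.

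Put $\ell_t=\log\det(N_t/t)$ and fix a sufficiently small $\epsilon>0$. If $t$ is large and $\lambda_{\min}(N_{2t})\le2\epsilon t$, then $\lambda_{\min}(sM_s)\le3\epsilon t$ throughout $[t,2t)$. Therefore

$$\ell_{2t}-\ell_t\ge ct\log\big(1+c/(3\epsilon t)\big)-k\log2\ge1.$$

Otherwise $\ell_{2t}\ge k\log\epsilon$. So $\ell_t$ is bounded below along powers of two. Since $N_t$ is nondecreasing and $N_t/t$ is bounded above, (i) follows.

**Step 4: estimation error.** The normal equations read $A_t(\widehat\theta_t-\theta)=\sum_{s<t}\phi_s\varepsilon_s-\Lambda\theta$. The quantities $\|B_t\|$, $\|\widehat\theta_t-\theta\|$ and $\max_{s<t}|\varepsilon_s|$ are all $\widetilde O(1)$. Projecting onto $W$ and using (5) gives

$$tM_tP(\widehat\theta_t-\theta)=Z_t+\widetilde O(1).$$

Finally, $t\tau_t/\kappa_t=\beta_t\sqrt t$, and $Z_t=O(\sigma_Y\sqrt{t\log\log t})$ by (T3). Hence $\kappa_t\zeta_t\to0$. ∎

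## C FORGETTING AWAY FROM THE CRITICAL TEMPERATURE

If $\nu<1/2$ or $\chi>1/2$, then $\kappa_t\to\infty$. By (1) and Lemma 1, $\bar\pi_t$ tends to the uniform policy on optimal actions, so the follower forgets.

Now let $1/2<\nu<1$ or $0\le\chi<1/2$. Then $\kappa_t\to0$ and $\widetilde O(\sqrt H)=o(H\kappa_H)$. Write $F_t=\mathcal M(\bar\pi_t)$, and let $M_*$ be the unique maximizer of $\log\det$ over $\mathcal M(\Pi)$.

For a fixed context and its optimal actions, put

$$y_a=\|\phi(x,a)\|_{M_t^{-1}},\qquad y_*=\max_ay_a,\qquad g_a=(y_*-y_a)/\kappa_t,$$

and $R(\pi)=\sum_a\pi_a(\zeta_t^\top\phi(x,a)-\log\pi_a)$. The Gibbs variational principle applied to (1) gives

$$R(\pi)-R(\bar\pi_t)\le\mathbb E_\pi g-\mathbb E_{\bar\pi_t}g.\tag{6}$$

The oscillation of $R$ is at most $\Gamma_t:=\log K+2\|\zeta_t\|$. Taking $\pi$ concentrated where $g=0$ shows that $\mathbb E_{\bar\pi_t}g\le\Gamma_t$.

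**Step 1: the Gram matrix.** Let $\widetilde M_t=t^{-1}\sum_{s\le t}F_s$ and $e_t=\log\det M_*-\log\det\widetilde M_t\ge0$. For large $t$, Taylor expansion and concavity give, respectively,

$$\langle\widetilde M_{t-1}^{-1},F_t-\widetilde M_{t-1}\rangle=t(e_{t-1}-e_t)+O(1/t),\qquad \langle\widetilde M_{t-1}^{-1},M_*-\widetilde M_{t-1}\rangle\ge e_{t-1}.$$

Subtract, use $M_t=\widetilde M_{t-1}+\widetilde O(t^{-1/2})$, and telescope:

$$He_H+\sum_{t\le H}\langle M_t^{-1},F_t-M_*\rangle\le\widetilde O(\sqrt H).\tag{7}$$

Since $\mathbb E_{\bar\pi_t}(y_*-y)\le\kappa_t\Gamma_t\to0$, each summand is at least $-o(1)$. Hence $e_H\to0$ and $M_t\to M_*$.

**Step 2: selection among designs.** Put $\Pi_*=\{\pi\in\Pi:\mathcal M(\pi)=M_*\}$ and $\rho(x)=\max_{a\text{ optimal}}\|\phi(x,a)\|_{M_*^{-1}}$. First-order optimality of $M_*$ shows that every $\pi\in\Pi_*$ is supported on actions attaining $\rho(x)$. Where $\rho(x)=0$, $\bar\pi_t$ is uniform, and we restrict all policies to be uniform there. Define

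$$\mathcal R_\zeta(\pi)=\mathbb E_x\Big[\rho(x)\sum_a\pi(a\mid x)\big(\zeta^\top\phi(x,a)-\log\pi(a\mid x)\big)\Big].$$

By strict concavity, this has a unique maximizer $\pi_\zeta$ on $\Pi_*$. The maximizer is continuous in $\zeta$, and the maximum $\Psi(\zeta)$ is Lipschitz.

By Step 1, $y_a\in(1\pm\epsilon_t)\|\phi(x,a)\|_{M_*^{-1}}$ with $\epsilon_t\to0$. Now $y_*^2-y_a^2=\kappa_tg_a(y_*+y_a)$. The factor $y_*+y_a$ is always at most $2(1+\epsilon_t)\rho$. On the support of any $\pi\in\Pi_*$, it is at least $2(1-\epsilon_t)\rho$. For large $t$, (6) therefore yields

$$\begin{aligned}\mathbb E_{\bar\pi_t}y^2-\mathbb E_\pi y^2&\ge2\kappa_t\rho\big[(1-\epsilon_t)\mathbb E_\pi g-(1+\epsilon_t)\mathbb E_{\bar\pi_t}g\big]\\&\ge2\kappa_t\rho\big[R(\pi)-R(\bar\pi_t)-3\epsilon_t\Gamma_t\big].\end{aligned}$$

Take $\pi=\pi_{\zeta_t}$ and average over $x$. The left side becomes $\langle M_t^{-1},F_t-M_*\rangle$, so (7) gives

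$$\frac1H\sum_{t\le H}\frac{\kappa_t}{\kappa_H}\big[\Psi(\zeta_t)-\mathcal R_{\zeta_t}(\bar\pi_t)-C\epsilon_t\Gamma_t\big]\le o(1).\tag{8}$$

**Step 3: passage to the limit.** For $s\in(0,1]$, put

$$\zeta^H(s)=\zeta_{\lceil sH\rceil},\qquad \pi^H(s)=\bar\pi_{\lceil sH\rceil},\qquad w^H(s)=\kappa_{\lceil sH\rceil}/\kappa_H.$$

Then $w^H\to w$ in $L^2(0,1)$, where $w(s)=s^{1/2-\nu}$ in case (a) and $w=1$ in case (b).

Unless $\chi=0$, Lemma 1(iii) and (T3) give $\zeta_t\to0$ almost surely. If $\chi=0$, the martingale $Z_t$ has predictable covariance $\sigma^2G_t=\sigma^2tM_*+o(t)$ and satisfies Lindeberg's condition. By the martingale functional central limit theorem, $\zeta^H$ converges in law to $\sigma M_*^{-1/2}\mathsf B(s)/(\tau_0\sqrt s)$, with $\mathsf B$ a standard Brownian motion. This convergence holds in $L^2(0,1)$, because $\mathbb E\|Z_t\|^2\le\sigma^2t$ controls small $s$. In all cases $\zeta^H$ is tight in $L^2$.

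Fix a path on which the almost sure statements hold, and a subsequence along which $\zeta^H\to\zeta$ in $L^2$. Let $\pi(\cdot)$ be any weak limit point of $\pi^H$. Since $\int_0^s\mathcal M(\pi^H)\to sM_*$ for every $s$, we have $\pi(s)\in\Pi_*$ almost everywhere. Continuous concave functionals are weakly upper semicontinuous, so (8) implies

$$\int_0^1w(s)\big[\Psi(\zeta(s))-\mathcal R_{\zeta(s)}(\pi(s))\big]ds\le0.$$

The integrand is nonnegative. Thus $\pi(s)=\pi_{\zeta(s)}$ almost everywhere, and along the subsequence

$$\int_0^1\mathcal U(\pi^H(s))\,ds-\int_0^1\mathcal U(\pi_{\zeta^H(s)})\,ds\to0.$$

By tightness, this difference tends to zero in probability along the full sequence. Lemma 1(ii) and bounded convergence give

$$\lim_HJ_H(v)=\mathbb E\,\mathcal U(\pi_\zeta),$$

where $\zeta\sim\mathcal N(0,\sigma^2M_*^{-1}/\tau_0^2)$ if $\chi=0$, and $\zeta=0$ otherwise. This limit does not involve $v$. ∎

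## D PROOF OF THEOREM 2

### D.1 The instance

Take $\theta=0$ and $m\le d/2$ disjoint blocks of two coordinates. Fix parameters $L,\eta>0$ and $w\in[0,1]$. Let $K-1$ be the least odd integer that is at least $e^{0.78L}$, and put $c_L=L^{-1}\log(K-1)$. Then $c_L\to0.78$ as $L\to\infty$.

For each block and each orientation of Section 4.2 there are two kinds of context. In both, the sign in the long feature is uniform and is part of the context.

- *Main contexts* have total probability $\omega=(\kappa L)^{-2}$. They offer one long and $K-1$ short actions, with features multiplied by $\eta/\sqrt\omega$.
- *Probe contexts* have total probability $\omega'=1/(4m)$. They offer $K/2$ actions of each type, with features multiplied by $\eta\sqrt{w/\omega'}$.

Any remaining probability goes to a context with zero features. Utility is one for long actions in orientation 1 and short actions in orientation 2, and zero otherwise. We will take $\eta$ small, so all features have norm at most one.

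The matrix $A_t$ is block diagonal. Fix a block and let $X_t=A_t/(\eta^2t)$ on it. Put $L'=2\sqrt{mw}/\kappa$. Up to the factor $\kappa/\kappa_t$, an unscaled feature $z$ has bonus logit $L\|z\|_{X_t^{-1}}$ in a main context and $L'\|z\|_{X_t^{-1}}$ in a probe.

In this appendix, $\Phi(X)$ denotes the expected increment of $A_t/\eta^2$ under these limiting logits. It does not depend on $\eta$, and sign symmetry makes it preserve diagonal matrices. Let $\varsigma$ be the logistic function, and set

$$f_1=f(y_1,y_2),\quad f_2=f(y_2,y_1),\quad p_i=\varsigma(L(f_i-c_L)),\quad p_i'=\varsigma(L'f_i).$$

On diagonal matrices, $\dot X=\Phi(X)-X$ reads

$$\begin{aligned}\dot y_1&=1+3p_1+2p_2+w(1+3p_1'+2p_2')-y_1,\\ \dot y_2&=1+2p_1+3p_2+w(1+2p_1'+3p_2')-y_2.\end{aligned}\tag{9}$$

### D.2 The deterministic dynamics

By (3), there is a ball $\mathcal B$ of symmetric matrices, with center $\operatorname{Diag}(4,3)$ and radius $\varrho$, with the following property. On $\mathcal B$, for both signs, the long-minus-short norm difference exceeds $0.785$ in orientation 1 and is below $0.778$ in orientation 2.

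**Lemma 2 (Selection of the equilibrium).** *There are absolute constants $L_0,w_0>0$ such that the following holds for $L\ge L_0$, $w\le w_0$ and $L'\le1$. The map $\Phi$ is $\frac14$-Lipschitz on $\mathcal B$. Every solution of (9) started with $y_1>y_2>0$ converges to the same fixed point $X_+$, within $\varrho/4$ of $\operatorname{Diag}(4,3)$. At $X_+$,*

$$p_1-p_2\ge1-2e^{-cL},\qquad p_1'-p_2'\ge cL'.$$

*Proof.* The Lipschitz constant on $\mathcal B$ is $O(Le^{-cL}+w)$, so $\mathcal B$ contains at most one fixed point. The last two inequalities follow from the definition of $\mathcal B$. It remains to prove convergence and locate the limit.

With $s_i=1/y_i$,

$$\frac{f_1-f_2}{y_1-y_2}=s_1s_2\left[\frac1{\sqrt{s_1}+\sqrt{s_2}}-\frac2{\sqrt{4s_1+2s_2}+\sqrt{2s_1+4s_2}}\right]>0.\tag{10}$$

The difference $D=y_1-y_2$ satisfies $\dot D=p_1-p_2+w(p_1'-p_2')-D$, so it stays positive.

The two entries of $\Phi$ lie in $[1,12]$, and their ratio lies in $[2/3,3/2]$. Every solution is therefore bounded and eventually remains in $\{1/2<y_1/y_2<2\}$. There $f$ decreases in both arguments, as it does whenever $y_1/y_2<6$.

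Consequently $(\dot y_1,-\dot y_2)$ solves a linear system with nonnegative off-diagonal entries. If it enters the closed positive or negative quadrant, it stays there. If it never does, neither entry vanishes. Either way, $y_1$ and $y_2$ are eventually monotone, and the solution converges to an equilibrium.

Suppose no $L_0,w_0$ work. Then there are $L_n\to\infty$ and $w_n\to0$ whose limiting equilibria converge to some $y\ne(4,3)$ with $y_1\ge y_2$. Pass to a subsequence on which the $p_i$ converge too. Their limits satisfy

$$y=(1+3p_1+2p_2,\ 1+2p_1+3p_2).$$

*Case $y_1>y_2$.* By (10), either $f_1>0.78$ or $f_2<0.78$. In the first case $p_1=1$, so $y=(4,3)+p_2(2,3)$. Then $f_2\le f(3,4)<0.78$, and $p_2=0$. In the second case $p_2=0$, so $y=(4,3)-(1-p_1)(3,2)$. Then $f_1\ge f(4,3)>0.78$, and $p_1=1$. Both cases give $y=(4,3)$, a contradiction.

*Case $y_1=y_2$.* Then $p_1=p_2$, and this common value lies in $(0,1)$ because $f(6,6)<0.78<f(1,1)$. For large $n$ and large times, (10) and the mean value theorem give $p_1-p_2\ge cL_nD\ge2D$ along the $n$-th solution. Hence $\dot D\ge D>0$, contradicting boundedness. ∎

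### D.3 The follower tracks the dynamics

Fix $\delta>0$, and use the interface $(\alpha,1)$ on every block, so that $\Lambda_{11}>\Lambda_{22}$. Until the choice of parameters below, constants may depend on everything except $\eta$ and $t$.

By (T3), with probability at least $1-\delta$, two bounds hold in all blocks and for all $t$. The martingale part of $A_t/\eta^2$ has norm at most $Ct^{2/3}$, and

$$\Big\|\sum_{s<t}\phi_s\varepsilon_s\Big\|\le C\eta\sigma_Y\sqrt{t\log\log(t+16)}.$$

Work on this event.

No feature of orientation 1 is parallel to one of orientation 2. Under any policy, the conditional mean increment of $A_t$ is therefore at least $c\eta^2I$. For small $\eta$, this gives $A_t\succeq c'(1+\eta^2t)I$.

It follows that the estimated rewards contribute $O(\sigma_Y\sqrt{\log\log(t+16)}/\beta_t)$ to the logits. Replacing $\kappa_t$ by $\kappa$ changes them by $O(|\kappa/\kappa_t-1|)$. Both errors vanish, so

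$$tX_t=\eta^{-2}\Lambda+\sum_{s<t}\Phi(X_s)+E_t,\qquad\|E_t\|\le t\epsilon_t,\tag{11}$$

for a deterministic sequence $\epsilon_t\to0$ independent of $\eta$.

**Entering the basin.** The map $(s,V)\mapsto\Phi(V/s)$ depends only on the numbers $\sqrt s\|z\|_{V^{-1}}$. It extends continuously to $s=0$, and it is Lipschitz in $V\succeq c'I$ uniformly for bounded $s$. By (11) and Gronwall's inequality, as $\eta\to0$ the path $A_{\lceil s/\eta^2\rceil}$ converges to the solution of

$$\dot V=\Phi(V/s),\qquad V(0)=\Lambda.$$

The convergence is uniform on our event and on bounded intervals of $s$.

In time $\log s$, the matrix $V(s)/s$ solves (9) with $y_1>y_2$. By Lemma 2, it is within $\varrho/8$ of $X_+$ at some time $s_1$. Put $t_1=\lceil s_1/\eta^2\rceil$. Now fix $\eta$ so small that $\|X_{t_1}-X_+\|\le\varrho/4$ and $\epsilon_t\le\varrho/8$ for all $t\ge t_1$.

**Staying there.** While the path remains in $\mathcal B$, (11) gives

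$$t\|X_t-X_+\|\le\frac{t_1\varrho}4+\frac14\sum_{s=t_1}^{t-1}\|X_s-X_+\|+t\epsilon_t+t_1\epsilon_{t_1}.$$

By induction, $\|X_t-X_+\|\le\varrho/2$ for all $t\ge t_1$. The same inequality shows that the limit superior of this distance is at most a quarter of itself. Hence $X_t\to X_+$.

Almost surely on our event, the average utility therefore tends to $m[\omega(1+p_1-p_2)+\omega'(1+p_1'-p_2')]$. Under the interface $(1,\alpha)$, both differences change sign. The permanent advantage is thus at least

$$2m\big[\omega(p_1-p_2)+\omega'(p_1'-p_2')\big]-2\delta.\tag{12}$$

**Choice of parameters.** Take

$$m=\min\{\lfloor d/2\rfloor,\lceil\kappa^2\rceil\},\qquad L=\max\{L_0,2\sqrt m/\kappa\},\qquad w=\min\{w_0,\kappa^2/(4m)\}.$$

Then $2m(\omega+\omega')\le1$ and $\log K=O(1+1/\kappa)$. Also $c\min\{1,\sqrt d/\kappa\}\le L'\le1$ for an absolute $c$. With $\delta$ small, (12) and Lemma 2 give the first lower bound.

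For the second, omit the probes and take $w=0$, $m=\lfloor d/2\rfloor$ and $L=\sqrt{2m}/\kappa$. Then $2m\omega=1$, and letting $\delta\to0$ gives $\mathsf G\ge1-2e^{-cL}$.

### D.4 The upper bound

Let $\pi_t^0$ be the softmax policy with logits $\theta^\top\phi/\tau_t$. Its expected utility $u_t^0$ does not depend on $v$.

By (T1), with probability at least $1-\delta_0/(t(t+1))$, we have $0\le h_t\le2\beta_tr_t$. On this event $\pi_t^0\ge\pi_te^{-h_t/\tau_t}$. The total variation distance between the two policies is then at most $\mathbb E_{\pi_t}\min\{1,h_t/\tau_t\}$. For large $t$,

$$|\mathbb E_vU_t-u_t^0|\le\frac{2\sqrt t}{\kappa_t}\,\mathbb E_v\min\{1,r_t(x_t,a_t)\}+t^{-2}.$$

By Cauchy–Schwarz and (T2),

$$\limsup_H\frac1{\log H}\sum_{t\le H}\frac{|\mathbb E_vU_t-u_t^0|}t\le\frac{2\sqrt{2d}}\kappa.$$

Summation by parts shows that the limit inferior of arithmetic means is at most that of logarithmic means. Applying the last bound to $v$ and $v'$ gives $\mathsf G\le4\sqrt{2d}/\kappa<6\sqrt d/\kappa$. Trivially $\mathsf G\le1$. ∎

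## E PROOF OF THEOREM 3

**Step 1: variance of the logits.** We need an elementary bound on the variance of $\log\pi$; Reeb & Wolf (2015) give the sharp version. Let $\pi_a=e^{-z_a}$ be a distribution on at most 1000 points. The function $z(z-7)e^{-z}$ is nonpositive on $[0,7]$. Beyond $7$ it is at most $e^{-7}(7/e+4/e^2)$. Thus

$$\operatorname{Var}_\pi(z)\le\mathbb E_\pi(z-3.5)^2=12.25+\sum_az_a(z_a-7)e^{-z_a}\le15.1.\tag{13}$$

**Step 2: contraction.** Measure a perturbation $D$ of $M$ by $\|D\|_M^2=\operatorname{tr}(M^{-1}DM^{-1}D)$. This metric and the flow (2) are compatible with linear changes of coordinates, so we may compute at $M=I$. Along the linearized flow,

$$\tfrac12\tfrac{d}{ds}\|D\|_M^2=\operatorname{tr}\big(D\,\Phi'(I)[D]\big)-\operatorname{tr}\big(\Phi(I)D^2\big).$$

For each optimal action, put $\ell=\|\phi\|/\kappa$ and $y=\phi^\top D\phi/\|\phi\|$, with $y=0$ if $\phi=0$. The derivative of its logit in direction $D$ is $-y/(2\kappa)$. The first trace therefore equals $-\frac12\mathbb E_x\operatorname{Cov}(\ell y,y)$, with covariances taken under $\pi^I(\cdot\mid x)$.

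Write $\bar y$ for the mean of $y$. Since $\ell\ge0$,

$$\begin{aligned}\operatorname{Cov}(\ell y,y)&=\mathbb E[\ell(y-\bar y)^2]+\bar y\operatorname{Cov}(\ell,y)\\&\ge-|\bar y|\sqrt{\operatorname{Var}\ell\,\operatorname{Var}y}\ \ge\ -\tfrac12\sqrt{\operatorname{Var}\ell}\;\mathbb Ey^2.\end{aligned}$$

By (13), $\operatorname{Var}\ell\le15.1$. Also $y^2\le\|D\phi\|^2$. Hence

$$\tfrac12\tfrac{d}{ds}\|D\|_M^2\le-\big(1-\sqrt{15.1}/4\big)\operatorname{tr}(\Phi(I)D^2)\le-0.02\operatorname{tr}(\Phi(I)D^2).$$

If $d=1$, the covariance is a nonnegative multiple of $\operatorname{Cov}(\phi^2,|\phi|)\ge0$, so this bound holds for every $K$. Because $\Phi$ is continuous and positive definite, the flow never increases lengths. On each compact set it contracts them at a uniform exponential rate.

**Step 3: convergence.** Consider two solutions of (2), defined on all of $\mathbb R$ and lying in a compact set. Join them at time $-T$ by a geodesic, whose length is bounded independently of $T$. Under the flow this curve stays within a bounded distance of the first solution, and hence in a fixed compact set. Its length at any fixed time is therefore $O(e^{-cT})$.

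Letting $T\to\infty$ shows that there is at most one such solution. By time translation it is a constant $M_\kappa$, which does not depend on $v$.

By (1) and Lemma 1, $\bar\pi_t=\pi^{M_t}+o(1)$. The path $X(s)=M_{\lfloor e^s\rfloor}$ thus satisfies

$$X(s)=\int_0^se^{s'-s}\Phi(X(s'))\,ds'+o(1).$$

The integral is uniformly Lipschitz in $s$. By Arzelà–Ascoli, every sequence of shifts of $X$ tending to infinity has a subsequence converging to a solution of the kind just considered. Hence $M_t\to M_\kappa$ almost surely, and $J_H(v)\to\mathcal U(\pi^{M_\kappa})$. ∎

## F COMPLETION OF THE PROOF OF THEOREM 1

Appendix C covers all the forgetting claims. If $\nu=1/2$ or $\chi=1/2$, then $\kappa_t$ has a finite positive limit, and Theorem 2 applies. It remains to treat $\nu\ge1$, where the ridge bias itself breaks ties.

Use two coordinates, two actions, and $\theta=(S/2,S/2)$. With probability $1-\delta$, the context offers the features $\pm\eta(1,-1)$. Otherwise both actions have feature $\eta(1,1)$. Utility is one for the feature $\eta(1,-1)$ and zero otherwise.

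Let $n_1,n_2$ count the two contexts before round $t$. Direct inversion gives

$$\widehat\theta_{t,1}-\widehat\theta_{t,2}=\frac{S\eta^2n_2(\Lambda_{22}-\Lambda_{11})}{\det A_t},\qquad \det A_t\sim4\eta^4n_1n_2.$$

The two actions of the first context have equal bonuses. Almost surely, their logit difference is therefore asymptotic to

$$\frac{S(\Lambda_{22}-\Lambda_{11})}{2(1-\delta)\eta\tau_0}\,t^{\nu-1}.$$

This has opposite signs under the interfaces $(1,\alpha)$ and $(\alpha,1)$. Its magnitude diverges if $\nu>1$. If $\nu=1$, it can be made arbitrarily large by taking $\eta$ small. Letting $\delta\to0$ gives $\mathsf G=1$. ∎
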